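# A sharp condition for the O(1/k) rate of the Douglas-Rachford method with variable parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved an $O(1/k)$ bound for the squared residual of the relaxed Douglas-Rachford method with a fixed parameter. We extend it to scalar or matrix parameters that stay within square-summable distance of a sequence of finite variation, both measured on a logarithmic scale. We then consider scalar parameters restricted only by $|\ln(\lambda_k/\lambda)|\le\epsilon_k$ and $|\ln(\lambda_{k+1}/\lambda_k)|\le\delta_k$, with positive nonincreasing $\epsilon_k,\delta_k$. A dimension-free $O(1/k)$ bound holds for all such parameters and all solvable maximal monotone problems if and only if $\sum_k\min\{\epsilon_k^2,\delta_k\}<\infty$.

## 1 Introduction

Many problems in convex optimization and variational inequalities can be written as
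$$0\in A(u)+B(u),\tag{1.1}$$
where $A$ and $B$ are maximal monotone operators on a real Hilbert space $H$, for instance $\mathbb R^n$. We assume that (1.1) is solvable, so that
$$Z^*:=\{(u^*,b^*): b^*\in B(u^*),\ -b^*\in A(u^*)\}\ne\emptyset .$$

The Douglas-Rachford method [7, 18] is an instance of the proximal point algorithm (PPA), see [8], that uses only the resolvents $J_A^\lambda=(I+\lambda A)^{-1}$ and $J_B^\lambda$. For $z=(u,b)$ in the graph of $B$, define the residual
$$e(z,\lambda):=u-J_A^\lambda(u-\lambda b),$$
which vanishes exactly on $Z^*$. Given $\gamma\in(0,2)$, the method passes from $z^k=(u^k,b^k)$ to the unique $z^{k+1}$ with
$$u^{k+1}+\lambda_kb^{k+1}=u^k+\lambda_kb^k-\gamma e(z^k,\lambda_k),\qquad b^{k+1}\in B(u^{k+1}).\tag{1.2}$$

For $\lambda_k\equiv\lambda$, He and Yuan [15, Theorem 3.1] proved
$$\|e(z^k,\lambda)\|^2\le\frac{\|(u^0-u^*)+\lambda(b^0-b^*)\|^2}{\gamma(2-\gamma)(k+1)}.\tag{1.3}$$
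Davis and Yin [6] obtained $o(1/k)$ for each fixed problem. The best constant for $\gamma=1$ and for over-relaxation is known from Lieder [17]; see also [11, 1] for $\gamma=1$. In particular, the worst-case order in (1.3) cannot be improved.

In practice the parameter is often adjusted during the run. The convergence results we know for this situation in the general monotone setting assume summable changes of the parameter [13, 14, 19, 2] or summable deviations from a limit [16]; compare [5] for variable metrics. For scalars bounded away from $0$ and $\infty$, these assumptions force $\sum_k|\lambda_{k+1}-\lambda_k|<\infty$.

We show that finite variation is not needed, and we determine how far it can be relaxed. Theorem 3.1 bounds the last residual for arbitrary scalar or operator parameters, and it reduces exactly to (1.3) for a constant parameter. It yields the $O(1/k)$ rate whenever the parameters are a square-summable perturbation of a sequence of finite variation, on a logarithmic scale. Theorem 4.1 treats the class of all scalar sequences satisfying
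$$|\ln(\lambda_k/\lambda)|\le\epsilon_k,\qquad|\ln(\lambda_{k+1}/\lambda_k)|\le\delta_k,\tag{1.4}$$
where $\epsilon_k,\delta_k$ are positive and nonincreasing. The dimension-free $O(1/k)$ rate holds on this class if and only if
$$\sum_{k=0}^\infty\min\{\epsilon_k^2,\delta_k\}<\infty.\tag{1.5}$$
The same is true of weak convergence in Hilbert space.

For example, arbitrary fluctuations with $|\ln(\lambda_k/\lambda)|\le(k+1)^{-p}$ are covered by finite variation only for $p>1$. They preserve the rate exactly when $p>1/2$. For $0<p<1/2$, the worst-case residual grows like $\exp(\Theta(k^{1-2p}))$, already in the plane.

Necessity refers to the class (1.4), not to each individual sequence. For a fixed parameter we do not improve the known constants.

## 2 Preliminaries

Let $\mathcal P$ be the set of bounded, self-adjoint, strongly positive operators on $H$, and write $\|x\|_\Lambda^2=\langle x,\Lambda x\rangle$. We use the Thompson distance
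$$\rho(\Lambda,M):=\min\{s\ge0:\ \exp(-s)M\preceq\Lambda\preceq\exp(s)M\},$$
so that $\rho(\lambda I,\lambda'I)=|\ln(\lambda/\lambda')|$.

For $\Lambda\in\mathcal P$, the operators $\Lambda A$ and $\Lambda B$ are maximal monotone in the inner product defined by $\Lambda^{-1}$. Hence $e(z,\Lambda):=u-(I+\Lambda A)^{-1}(u-\Lambda b)$ is well defined, and so is the scheme
$$u^{k+1}+\Lambda_kb^{k+1}=u^k+\Lambda_kb^k-\gamma e(z^k,\Lambda_k),\qquad b^{k+1}\in B(u^{k+1}),\tag{2.1}$$
started from $b^0\in B(u^0)$. It contains (1.2). Fix $(u^*,b^*)\in Z^*$ and put
$$\tau:=\gamma(2-\gamma),\qquad E(z,\Lambda):=\|e(z,\Lambda)\|_{\Lambda^{-1}},\qquad D(z,\Lambda):=\|(u-u^*)+\Lambda(b-b^*)\|_{\Lambda^{-1}}.$$

For $M\in\mathcal P$, consider the substitution
$$u\to M^{-1/2}u,\quad b\to M^{1/2}b,\quad A\to M^{1/2}AM^{1/2},\quad B\to M^{1/2}BM^{1/2},\quad\Lambda\to M^{-1/2}\Lambda M^{-1/2}.$$
It preserves (2.1), $E$, $D$ and $\rho$. When we compare two parameters, we may therefore take one of them to be $I$.

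The first lemma is [15, Lemma 2.2], written for set-valued operators.

**Lemma 2.1** *Let $z,z'$ lie in the graph of $B$, and let $e=e(z,I)$, $e'=e(z',I)$. Then*
$$\langle(u+b)-(u'+b'),e-e'\rangle\ge\|e-e'\|^2.\tag{2.2}$$

**Proof.** The pairs $(u-e,e-b)$ and $(u'-e',e'-b')$ lie in the graph of $A$. Add their monotonicity inequality to $\langle u-u',b-b'\rangle\ge0$. □

Next we compare the measures $D$ and $E$ for two parameters. For projections and scalar parameters, the comparison of residuals goes back to [9].

**Lemma 2.2** *Let $z$ lie in the graph of $B$ and let $s=\rho(\Lambda,M)$. Then*
$$D(z,\Lambda)\le\exp(s/2)D(z,M),\qquad E(z,\Lambda)\le\exp(s/2)E(z,M).$$

**Proof.** The first inequality follows from
$$D(z,\Lambda)^2=\|u-u^*\|_{\Lambda^{-1}}^2+2\langle u-u^*,b-b^*\rangle+\|b-b^*\|_\Lambda^2,\tag{2.3}$$
whose middle term is nonnegative.

For the second, let $M=I$, $e=e(z,\Lambda)$, $\bar e=e(z,I)$ and $E=E(z,\Lambda)$. Since $(u-e,\Lambda^{-1}e-b)$ and $(u-\bar e,\bar e-b)$ lie in the graph of $A$,
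$$\langle\bar e-e,\Lambda^{-1}e-\bar e\rangle\ge0.\tag{2.4}$$
Thus
$$E^2+\|\bar e\|^2\le\langle\bar e,(\Lambda^{1/2}+\Lambda^{-1/2})\Lambda^{-1/2}e\rangle\le2\cosh(s/2)\|\bar e\|E.$$
Solving this quadratic inequality gives $E\le\exp(s/2)\|\bar e\|$. □

Treating a change of parameter as an error in a stationary iteration is the approach of [16]. The key point here is that this error is proportional to the current residual.

**Lemma 2.3** *Let $z^+$ be obtained from $z$ by one step of (2.1) with parameter $\Lambda$, and let $s=\rho(\Lambda,I)$. Then*
$$u^++b^+=u+b-\gamma e(z,I)+\xi,\qquad\|\xi\|\le2\gamma(\exp(s)-1)\|e(z,I)\|.\tag{2.5}$$

**Proof.** In the notation of the preceding proof,
$$\xi=\gamma(\bar e-e)+(I-\Lambda)(b^+-b).$$
By (2.4), $\|\bar e-e\|^2\le\langle\bar e-e,(\Lambda^{-1}-I)e\rangle$. Since $\|\Lambda^{1/2}-\Lambda^{-1/2}\|\le2\sinh(s/2)$, we get $\|\bar e-e\|\le2\sinh(s/2)E$.

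The monotonicity of $B$ and the equation $(u^+-u)+\Lambda(b^+-b)=-\gamma e$ give $\|b^+-b\|_\Lambda\le\gamma E$. Hence $\|(I-\Lambda)(b^+-b)\|\le2\gamma\sinh(s/2)E$. Altogether $\|\xi\|\le4\gamma\sinh(s/2)E$, and Lemma 2.2 completes the proof. □

## 3 Main results

Let $\{z^k\}$ be generated by (2.1), and let $\{M_k\}\subset\mathcal P$ be any reference sequence. The latter enters only the analysis, and both $\Lambda_k$ and $M_k$ may depend on the iterates. Put
$$s_k:=\rho(\Lambda_k,M_k),\qquad\nu_k:=\rho(M_k,M_{k+1}),\qquad q_k:=2\sqrt{\frac{\gamma}{2-\gamma}}\,(\exp(s_k)-1),$$
and write $D_k:=D(z^k,M_k)$, $E_k:=E(z^k,M_k)$.

The next two lemmas replace the two monotonicity properties used in [15]. They draw on two known ideas: square-summable relative errors are harmless [12], and errors increase the squared residual only to second order [6].

**Lemma 3.1** *We have $\tau E_k^2\le D_k^2$ and*
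$$D_{k+1}\le\exp(\nu_k/2)\Big(\sqrt{D_k^2-\tau E_k^2}+q_k\sqrt\tau E_k\Big).$$

**Proof.** Let $M_k=I$. By (2.2) with $z'=(u^*,b^*)$,
$$\|u^k+b^k-\gamma e(z^k,I)-u^*-b^*\|^2\le D_k^2-\tau E_k^2.$$
In (2.5) we have $\|\xi\|\le q_k\sqrt\tau E_k$. The triangle inequality now bounds $D(z^{k+1},M_k)$, and Lemma 2.2 passes to $M_{k+1}$. □

**Lemma 3.2** *We have $E_{k+1}^2\le\exp(\nu_k)(1+q_k^2)E_k^2$.*

**Proof.** Let $M_k=I$, $\bar e=e(z^k,I)$ and $\Delta=e(z^{k+1},I)-\bar e$. By (2.2) and (2.5), $\langle\xi-\gamma\bar e,\Delta\rangle\ge\|\Delta\|^2$. Therefore
$$\|\bar e+\Delta\|^2-\|\bar e\|^2\le\frac2\gamma\langle\xi,\Delta\rangle-\frac{2-\gamma}\gamma\|\Delta\|^2\le\frac{\|\xi\|^2}\tau\le q_k^2E_k^2.$$
Apply Lemma 2.2 again. □

We can now state the rate. Define
$$V_k:=s_0+s_k+\sum_{i<k}\nu_i,\qquad P_k:=\prod_{i<k}(1+q_i^2).$$

**Theorem 3.1** *For any $\{\Lambda_k\},\{M_k\}\subset\mathcal P$, any $(u^*,b^*)\in Z^*$ and any $k\ge0$,*
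$$\|e(z^k,\Lambda_k)\|_{\Lambda_k^{-1}}^2\le\frac{C_k}{\gamma(2-\gamma)(k+1)}\,\|(u^0-u^*)+\Lambda_0(b^0-b^*)\|_{\Lambda_0^{-1}}^2,\tag{3.1}$$
*where*
$$C_k:=\exp(V_k)\,P_k\big(\sqrt{P_k-1}+\sqrt{2P_k-1}\big)^2\le6\exp(V_k)P_k^2.$$

**Proof.** Let $x_i$ and $y_i$ be $\sqrt\tau E_i$ and $D_i$, respectively, multiplied by $\exp(-\frac12\sum_{l<i}\nu_l)$. Lemmas 3.1 and 3.2 give
$$x_i\le y_i,\qquad y_{i+1}\le\sqrt{y_i^2-x_i^2}+q_ix_i,\qquad x_{i+1}^2\le(1+q_i^2)x_i^2.\tag{3.2}$$
By the Cauchy-Schwarz inequality, $y_{i+1}^2\le(1+q_i^2)y_i^2$. Hence
$$\sum_{i<k}q_i^2y_i^2\le y_0^2\sum_{i<k}q_i^2P_i=(P_k-1)y_0^2.$$
Squaring the middle inequality of (3.2) also gives
$$y_{i+1}^2+x_i^2\le y_i^2+2q_ix_iy_i+q_i^2y_i^2.$$
Sum over $i<k$ and use $x_k\le y_k$. With $X^2=\sum_{i\le k}x_i^2$, we obtain $X^2\le P_ky_0^2+2\sqrt{P_k-1}\,y_0X$, and so
$$\sum_{i\le k}x_i^2\le\big(\sqrt{P_k-1}+\sqrt{2P_k-1}\big)^2y_0^2.\tag{3.3}$$
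The last inequality of (3.2) implies $(k+1)x_k^2\le P_kX^2$. Finally, Lemma 2.2 replaces $M_0$ and $M_k$ by $\Lambda_0$ and $\Lambda_k$ at the cost of the factor $\exp(s_0+s_k)$. □

For $\Lambda_k=M_k=\lambda I$ we have $C_k=1$, and (3.1) is (1.3).

**Corollary 3.1** *Suppose that $\sum_k\nu_k<\infty$ and $\sum_ks_k^2<\infty$. Then $\sup_kC_k<\infty$, $\|e(z^k,\Lambda_k)\|^2=o(1/k)$, and $z^k$ converges weakly to a point of $Z^*$.*

**Proof.** The sequence $V_k$ is bounded and $P_k$ increases to a finite limit $P_\infty$, so $C_k$ is bounded. Moreover, $M_k$ and $\Lambda_k$ converge in norm to some $M\in\mathcal P$. By (3.2) and (3.3),
$$\tfrac k2\,x_k^2\le P_\infty\sum_{k/2\le i\le k}x_i^2\to0,$$
which proves the second claim.

The rest is a standard argument, compare [21]. Since $y_k^2/P_k$ is nonincreasing, Lemma 2.2 shows that $D(z^k,M)$ converges for every point of $Z^*$. By (2.3), $\{z^k\}$ is bounded. The operator
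$$\mathcal K(u,b)=(A(u)+b)\times(B^{-1}(b)-u)$$
is maximal monotone with zero set $Z^*$, and its graph is sequentially weak-strong closed [3]. With $e^k=e(z^k,\Lambda_k)$ we have $(\Lambda_k^{-1}e^k,e^k)\in\mathcal K(u^k-e^k,b^k)$. Thus all weak cluster points of $\{z^k\}$ lie in $Z^*$.

By Opial's lemma [3], $u^k+Mb^k$ converges weakly. A point $(u,b)$ of the graph of $B$ is determined by $u+Mb$, so $\{z^k\}$ has only one weak cluster point. □

**Corollary 3.2** *Let $\epsilon_k,\delta_k$ be positive and nonincreasing, with $\Sigma:=\sum_k\min\{\epsilon_k^2,\delta_k\}<\infty$. Suppose that $\rho(\Lambda_k,\Lambda)\le\epsilon_k$ for some $\Lambda\in\mathcal P$, and that $\rho(\Lambda_k,\Lambda_{k+1})\le\delta_k$. Then Corollary 3.1 applies for a suitable $\{M_k\}$, and $C_k$ is bounded in terms of $\gamma$, $\epsilon_0$ and $\Sigma$ alone.*

**Proof.** Round $\epsilon_k$ up to the nearest number $\hat\epsilon_k$ of the form $2^{-i}\epsilon_0$. Let $\mathcal I=\{k:\delta_k\le\hat\epsilon_k^2\}$. Take $M_k=\Lambda_k$ for $k\in\mathcal I$ and $M_k=\Lambda$ otherwise. Then $s_k\le\epsilon_0$ and
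$$\sum_ks_k^2+\sum_{k\in\mathcal I}\delta_k\le\sum_k\min\{\hat\epsilon_k^2,\delta_k\}\le4\Sigma.$$
If exactly one of $k,k+1$ lies in $\mathcal I$, then $\nu_k\le\hat\epsilon_k$. Because $\delta_k$ is nonincreasing, this happens at most twice for each value of $\hat\epsilon_k$. Hence $\sum_k\nu_k\le4\Sigma+4\epsilon_0$. □

## 4 Sharpness of the condition

We now show that (1.5) is necessary. We prescribe an orbit and then extend a monotone set, in the spirit of the examples in [10, 4]. The orbit is a travelling bump that gradually slows down. The parameter oscillates in phase with its motion and amplifies it, as in parametric resonance.

The first lemma is Spingarn's partial inverse construction [20] with a variable parameter. Let $W\subset H$ be a closed subspace, and let $\Pi,\Pi'$ be the orthogonal projections onto $W,W^\perp$. The graph of the normal cone operator $N_W$ is $W\times W^\perp$.

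**Lemma 4.1** *Given $\zeta^k\in H$ and $\lambda_k>0$, put*
$$d^k=(\zeta^k-\zeta^{k+1})/\gamma,\qquad y^k=\zeta^k-d^k,\qquad v^k=\lambda_k^{-1}\Pi d^k+\lambda_k\Pi'd^k.$$
*Suppose that the pairs $(y^k,v^k)$ and $(0,0)$ form a monotone set. Then, for $B=N_W$ and some maximal monotone $A$, we have $(0,0)\in Z^*$, the points $z^k=(\Pi\zeta^k,\Pi'\zeta^k)$ satisfy (1.2), and*
$$e(z^k,\lambda_k)=\Pi d^k+\lambda_k\Pi'd^k.$$

**Proof.** The linear map $(y,v)\mapsto(\Pi y-\Pi'v,\ \Pi v-\Pi'y)$ preserves the inner product of the two components. So the images $(\tilde u^k,a^k)$ of $(y^k,v^k)$, together with $(0,0)$, form a monotone set. Let $A$ be a maximal monotone extension of it.

Substitution gives $\tilde u^k+\lambda_ka^k=u^k-\lambda_kb^k$ and $u^k-\tilde u^k=\Pi d^k+\lambda_k\Pi'd^k$. This identifies the residual, and (1.2) follows from the definition of $d^k$. □

Take $H=L^2(\mathbb R)$ and $j(x)=\operatorname{sign}(\cos x)$. Let $W$ consist of the functions supported on $\{j=-1\}$. If $\lambda_k=\exp(t_k)$, then $v^k=\exp(t_kj)d^k$. Define
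$$g_\theta(x):=2^{-1/2}\operatorname{sech}(x-\theta),\qquad\varphi(\theta):=\langle g_\theta,jg_\theta\rangle,$$
and let primes on $g_\theta$ denote derivatives in $\theta$. We use three elementary facts.

First, $\|g_\theta\|=1$, $\langle g_\theta,g'_\theta\rangle=0$ and $\|g'_\theta\|^2=1/3$. Each derivative of $g_\theta$ is bounded pointwise by a constant times $g_\theta$, and $g_{\theta+s}\le\exp(|s|)g_\theta$.

Second, $\varphi$ is smooth, even and $2\pi$-periodic, with $\max|\varphi|<1$. It is not constant, since $-\varphi(\pi)=\varphi(0)\ge2\tanh(\pi/2)-1>0$.

Third, $\kappa(s):=\langle g_\theta,g_{\theta+s}\rangle=s/\sinh s$. Hence, for an absolute constant $c_1>0$,
$$-\kappa'(s)=(\coth s-1/s)\kappa(s)\ge c_1\min\{s,1\}\kappa(s),\qquad s>0.\tag{4.1}$$

To describe one step of the orbit, define for real $\theta,\omega,t,p$
$$U:=\int_0^1g'_{\theta+s\omega}\,ds+p\,g_{\theta+\omega},\qquad Y:=g_\theta+\frac\omega\gamma U,\qquad Z:=\exp(tj)U.$$
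Note that $g_\theta+\omega U=(1+\omega p)g_{\theta+\omega}$. Put $\hat Y=Y-g_\theta$ and $\hat Z=Z-g'_\theta$.

**Lemma 4.2** *There are constants $c_0\in(0,1]$ and $C_*>0$, depending only on $\gamma$, and a function $p=p(\theta,\omega,t)$ such that the following hold for all $\theta$, $0\le\omega\le c_0$ and $|t|\le c_0$.*

*(a) $\langle Y,Z\rangle=0$, $|p|\le1/2$ and $\|U\|\ge1/2$.*

*(b) If $t^2\le\omega$, then $\ln(1+\omega p)\ge-\frac12\omega t\varphi'(\theta)-C_*\omega^2$.*

*(c) $|\hat Y|+|\hat Z|\le C_*(\omega+|t|)g_\theta$ pointwise.*

*(d) The derivatives of $\hat Y,\hat Z$ in $\omega$ and $t$ have norm at most $C_*$. Those in $\theta$ have norm at most $C_*(\omega+|t|)$.*

**Proof.** The function $\langle Y,Z\rangle$ is smooth in $(\theta,\omega,t,p)$ and $2\pi$-periodic in $\theta$. At $\omega=0$ it equals
$$\tfrac12\varphi'(\theta)\sinh t+p\,(\cosh t+\varphi(\theta)\sinh t),$$
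which reduces to $p$ at $t=0$. By the implicit function theorem and compactness of the circle, $\langle Y,Z\rangle=0$ has a smooth solution $p(\theta,\omega,t)$, periodic in $\theta$, for $|\omega|,|t|$ small. It satisfies, uniformly in $\theta$,
$$p=-\tfrac12t\varphi'(\theta)+O(|\omega|+t^2).$$
For small $c_0$ this gives (a). It gives (b) because $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Together with the pointwise bounds on $g_\theta$ and its derivatives, it gives (c).

As $H$-valued maps of $(\theta,\omega,t)$, both $\hat Y$ and $\hat Z$ have bounded first and second derivatives. They vanish for all $\theta$ when $\omega=t=0$, and hence so do their $\theta$-derivatives. This proves (d). □

The next lemma shows that enough deceleration makes the whole orbit monotone.

**Lemma 4.3** *For every $K\ge3$ there is $L\ge3K^2/c_0$ with the following property. Let $\omega_k>0$ and $t_k$ satisfy*
$$L\omega_k^3\le\omega_k-\omega_{k+1}\le3\omega_k^2,\qquad|t_k|\le K\omega_k,\qquad|t_{k+1}-t_k|\le K\omega_k^2.\tag{4.2}$$
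*Define $\theta_0=0$, $r_0=1$ and*
$$\theta_{k+1}=\theta_k+\omega_k,\qquad r_{k+1}=\big(1+\omega_k\,p(\theta_k,\omega_k,t_k)\big)r_k.$$
*Then $\zeta^k=r_kg_{\theta_k}$ and $\lambda_k=\exp(t_k)$ satisfy the hypothesis of Lemma 4.1, and*
$$\|d^k\|\ge\frac{r_k\omega_k}{2\gamma},\qquad\ln\frac{r_{k+1}}{r_k}\ge-\tfrac12\omega_kt_k\varphi'(\theta_k)-C_*\omega_k^2.\tag{4.3}$$

**Proof.** By (4.2), $\omega_k\le3/L\le c_0/K^2$. So $|t_k|\le c_0$, $t_k^2\le\omega_k$, and Lemma 4.2 applies. Writing a subscript $k$ for evaluation at $(\theta_k,\omega_k,t_k)$, we have
$$d^k=-\frac{r_k\omega_k}\gamma U_k,\qquad y^k=r_kY_k,\qquad v^k=-\frac{r_k\omega_k}\gamma Z_k.$$
This gives (4.3) and $\langle y^k,v^k\rangle=0$. For $i<l$ it follows that
$$\langle y^i-y^l,v^i-v^l\rangle=\frac{r_ir_l}\gamma\,\Gamma,\qquad\Gamma:=\omega_i\langle Z_i,Y_l\rangle+\omega_l\langle Z_l,Y_i\rangle.$$
It remains to show that $\Gamma\ge0$. Put $s=\theta_l-\theta_i$ and $\omega=\omega_i$. Replacing $Y,Z$ by $g,g'$ in $\Gamma$ gives the main term
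$$\Gamma_0=-(\omega_i-\omega_l)\kappa'(s).$$
If $\omega_l\ge\omega/2$, then (4.2) yields $\omega_i-\omega_l\ge L\omega^2s/4$. Otherwise $\omega_i-\omega_l\ge\omega/2\ge L\omega^2/6$. By (4.1), in both cases
$$\Gamma_0\ge\tfrac16c_1L\,\omega^2\min\{s,1\}^2\kappa(s).\tag{4.4}$$

Below, $C$ denotes constants that depend on $K$ and $\gamma$ but not on $L$. For $s\ge1$, Lemma 4.2(c) and $|g'_\theta|\le g_\theta$ give $|\Gamma-\Gamma_0|\le C\omega^2\kappa(s)$.

For $s\le1$, we use $\langle Y_k,Z_k\rangle=\langle g_\theta,g'_\theta\rangle=0$ to write
$$\Gamma=-\langle Y_i-Y_l,\ \omega_iZ_i-\omega_lZ_l\rangle,\qquad\Gamma_0=-\langle g_{\theta_i}-g_{\theta_l},\ \omega_ig'_{\theta_i}-\omega_lg'_{\theta_l}\rangle.$$
By (4.2), $|\omega_i-\omega_l|+|t_i-t_l|\le2K\omega s$. Lemma 4.2(c),(d) and the mean value inequality then give
$$\|g_{\theta_i}-g_{\theta_l}\|\le s,\qquad\|\omega_ig'_{\theta_i}-\omega_lg'_{\theta_l}\|\le C\omega s,$$
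$$\|\hat Y_i-\hat Y_l\|\le C\omega s,\qquad\|\omega_i\hat Z_i-\omega_l\hat Z_l\|\le C\omega^2s.$$
Hence $|\Gamma-\Gamma_0|\le C\omega^2s^2$, while $\kappa(s)\ge\kappa(1)$.

For all $s>0$ we have thus shown that $|\Gamma-\Gamma_0|\le C\omega^2\min\{s,1\}^2\kappa(s)$. By (4.4), $\Gamma\ge0$ once $L\ge6C/c_1$. □

We can now prove the characterization.

**Theorem 4.1** *Fix $\gamma\in(0,2)$, $\lambda>0$ and positive nonincreasing sequences $\epsilon_k,\delta_k$. Call a run of (1.2) admissible if $A,B$ are maximal monotone, $Z^*\neq\emptyset$, and (1.4) holds. The following are equivalent.*

*(i) $\sum_k\min\{\epsilon_k^2,\delta_k\}<\infty$.*

*(ii) There is a constant $C$ such that every admissible run in every $\mathbb R^n$ satisfies*
$$\|e(z^k,\lambda_k)\|^2\le\frac C{k+1}\|(u^0-u^*)+\lambda_0(b^0-b^*)\|^2\qquad\forall k\ge0,\ (u^*,b^*)\in Z^*.$$

*(iii) For every admissible run in every real Hilbert space, $u^k$ converges weakly to a solution of (1.1).*

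*If (i) fails, there is an admissible run in $L^2(\mathbb R)$ with $\|u^k\|\to\infty$.*

**Proof.** Corollary 3.2 shows that (i) implies (ii) and (iii), since $\lambda_k/\lambda_0\le\exp(2\epsilon_0)$.

Suppose that $\mu_k:=\min\{\epsilon_k^2,\delta_k\}$ is not summable. After rescaling the operators we may take $\lambda=1$. Let $\bar c>0$ be the mean of $(\varphi')^2$ over a period, and set
$$\beta=2(C_*+1)/\bar c,\qquad K=3+\beta\,(3\|\varphi'\|_\infty+\|\varphi''\|_\infty).$$
Take $L$ from Lemma 4.3 and an integer $k_0\ge8L$.

*Step 1: the speeds.* Define
$$f_k=\min\{K/\sqrt{\mu_k},\ k+k_0\},\qquad\tilde f_k=\max_{i\ge0}\,(f_{k+i}-2i),$$
$$\sigma_k=\sqrt{k_0(k+k_0)},\qquad h_k=\tilde f_k+\sigma_k,\qquad\omega_k=1/h_k.$$
The sequence $f_k$ is positive and nondecreasing, and the terms with $i>k+k_0$ in the maximum are negative. Therefore
$$f_k\le\tilde f_k\le f_{2k+k_0},\qquad0\le\tilde f_{k+1}-\tilde f_k\le2.$$
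Since $\sigma_{k+1}-\sigma_k=k_0/(\sigma_k+\sigma_{k+1})$, we get $k_0\omega_{k+1}/2\le h_{k+1}-h_k\le3$. As $h_k\ge k_0\ge3$, also $\omega_{k+1}\ge\omega_k/2$. Multiplying the bounds on $h_{k+1}-h_k$ by $\omega_k\omega_{k+1}$ gives the first condition in (4.2).

Moreover,
$$\omega_k^2\ge\tfrac14\min\{\mu_{2k+k_0}/K^2,\ \sigma_k^{-2}\}.$$
If the decreasing sequence $\omega_k^2$ were summable, then $k\omega_k^2\to0$, and the minimum would eventually be its first entry. Then $\sum_k\mu_{2k+k_0}<\infty$, which is impossible because $\mu_k$ is nonincreasing and not summable. Hence $\sum_k\omega_k^2=\infty$, and in particular $\theta_k\to\infty$.

*Step 2: the parameters.* Define
$$\alpha_k=\frac1{h_k}-\frac1{\max\{h_k,k+k_0\}},\qquad t_k=-\beta\alpha_k\varphi'(\theta_k).$$
Both denominators are nondecreasing, are at least $h_k$, and have increments at most $3$. Thus $0\le\alpha_k\le\omega_k$ and $|\alpha_{k+1}-\alpha_k|\le3\omega_k^2$. The remaining conditions in (4.2) follow from the choice of $K$.

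If $\alpha_k>0$, then $f_k\le h_k<k+k_0$. If $\alpha_{k+1}>0$, then $f_k\le h_{k+1}-1<k+k_0$. In either case $f_k=K/\sqrt{\mu_k}$, so $K^2\omega_k^2\le\mu_k$. Otherwise $t_k=t_{k+1}=0$. Consequently $t_k^2\le\mu_k$ and $|t_{k+1}-t_k|\le\mu_k$ for all $k$.

Lemmas 4.1 and 4.3 now give an admissible run with $(0,0)\in Z^*$, $\lambda_0=1$ and $\|u^0+b^0\|=1$.

*Step 3: growth.* Since $\omega_k\le(k+k_0)^{-1/2}$, the series $\sum_k\omega_k^3$ and $\sum_k\omega_k/(k+k_0)$ converge. By (4.3) and $\alpha_k\ge\omega_k-1/(k+k_0)$,
$$\ln r_T\ge\sum_{k<T}\omega_k^2\Big(\frac\beta2\varphi'(\theta_k)^2-C_*\Big)-O(1),$$
where $O(1)$ is bounded in $T$. Write $(\varphi')^2=\bar c+\Psi'$ with $\Psi$ smooth and periodic. Then
$$\omega_k^2\Psi'(\theta_k)=\omega_k\big(\Psi(\theta_{k+1})-\Psi(\theta_k)\big)+O(\omega_k^3).$$
Because $\omega_k$ decreases, summation by parts shows that these terms have bounded partial sums. By the choice of $\beta$,
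$$\ln r_T\ge\sum_{k<T}\omega_k^2-O(1)\to\infty.$$
Since $\|u^k\|^2=r_k^2(1-\varphi(\theta_k))/2$, we obtain $\|u^k\|\to\infty$. So (iii) fails.

*Step 4: the residual.* Take any of the infinitely many $T$ for which $[\theta_{T-1},\theta_T]$ contains a multiple of $2\pi$. At that point $\varphi'$ vanishes, so $|t_{T-1}|\le K\omega_{T-1}^2$.

For $k\ge T$, replace $t_k$ by $0$ and $h_k$ by $\tilde f_T+\sigma_k$, keeping $\omega_k=1/h_k$. The bounds on $h_{k+1}-h_k$ from Step 1 still hold. Together with the bound on $t_{T-1}$, this shows that (4.2) and (1.4) remain valid. We obtain a new admissible run with the same $r_0,\dots,r_T$.

Let $N=T+\lceil\tilde f_T^{\,2}\rceil$. Then $\sum_{T\le k<N}\omega_k^2\le1$ and $h_N\le(1+k_0)\sqrt{N+1}$. As $\lambda_N=1$, (4.3) gives
$$(N+1)\|e(z^N,\lambda_N)\|^2\ge\frac{\exp(-2C_*)}{4\gamma^2(1+k_0)^2}\,r_T^2.$$
The right side tends to infinity with $T$.

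Finally, the vectors $\Pi\zeta^k,\Pi'\zeta^k$ with $k\le N+1$ span a $\Pi$-invariant space of dimension at most $2N+4$. Applying Lemma 4.1 in this space to the pairs with $k\le N$ reproduces the same iterates and residuals up to index $N$. So (ii) fails. □

For larger fluctuations, two lines in the plane suffice. This example also shows that the exponential dependence on $\sum_i s_i^2$ in Theorem 3.1 is unavoidable.

**Theorem 4.2** *For each $\gamma\in(0,2)$ there is $c>0$ with the following property. For every $\epsilon\in(0,1]$, there is a run of (1.2) for the normal cones of two lines through $0$ in $\mathbb R^2$, with $|\ln\lambda_k|\le\epsilon$ and $\|u^0+\lambda_0b^0\|=1$, such that*
$$\|e(z^N,\lambda_N)\|^2\ge c\,\epsilon^2\exp(c\,\epsilon^2N)\qquad\forall N\ge0.$$

**Proof.** Let $W$ be the first axis, let $\beta\ge1$, and let $\omega\in(0,1/\beta]$ be small. Start from $\zeta^0=(1,0)$. Writing $\zeta^k=r_k(\cos\psi_k,\sin\psi_k)$, set
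$$t_k=-\beta\omega\sin2\psi_k,\qquad\lambda_k=\exp(t_k),\qquad G_k=\omega\begin{pmatrix}0&\lambda_k\\-1/\lambda_k&0\end{pmatrix},$$
$$d^k=\frac{(G_k+\omega^2I)\zeta^k}{1+\omega^2},\qquad\zeta^{k+1}=\zeta^k-\gamma d^k.$$
Then $d^k=G_ky^k$, so $v^k=\omega(y_2^k,-y_1^k)$. Lemma 4.1 applies, and we may take for $A$ the normal cone of the line $\mathbb R(1,\omega)$.

With constants depending only on $\gamma$,
$$\ln\frac{r_{k+1}}{r_k}=-\gamma\omega\sinh t_k\,\sin2\psi_k+O(\omega^2),\qquad\psi_{k+1}-\psi_k=\gamma\omega+O(\beta\omega^2).$$
Summing $\sin4\psi_{k+1}-\sin4\psi_k=4\gamma\omega\cos4\psi_k+O(\beta\omega^2)$ gives
$$\sum_{k<N}\sin^22\psi_k=N/2+O(1/\omega+N\beta\omega).$$
Since $-\sinh t_k\sin2\psi_k\ge\beta\omega\sin^22\psi_k$, there is $C=C(\gamma)$ with
$$\ln r_N\ge N\omega^2\big(\gamma\beta/2-C-C\beta^2\omega\big)-C\beta\omega.$$
Fix $\beta$ with $\gamma\beta/2\ge C+2$, and then a small $\omega_*\le1/\beta$ with $C\beta^2\omega_*\le1$. For $\omega=\omega_*\epsilon$ we get $|t_k|\le\epsilon$ and $\ln r_N\ge N\omega^2-1$. The claim follows because $\|e(z^N,\lambda_N)\|$ is at least a constant times $\omega r_N$. □

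Consider the constraint $|\ln\lambda_k|\le(k+1)^{-p}$, which is (1.4) with $\lambda=1$ and $\delta_k=2\epsilon_k$. By Theorem 4.1, the dimension-free $O(1/k)$ rate holds exactly when $p>1/2$.

For $0<p<1/2$, apply Theorem 4.2 with $\epsilon=(N+1)^{-p}$, resetting $\lambda_k=1$ after step $N$, and apply Theorem 3.1 with $M_k=I$. Together they show that the worst-case squared residual at step $N$, for unit initial distance, is $\exp(\Theta(N^{1-2p}))$.

## 5 Applications to monotone variational inequalities

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. Suppose that some $u^*\in\Omega$ satisfies
$$\langle u-u^*,F(u^*)\rangle\ge0\qquad\forall u\in\Omega.\tag{5.1}$$
With $A=N_\Omega$ and $B=F$, the residual is $e(u,\lambda)=u-P_\Omega[u-\lambda F(u)]$, where $P_\Omega$ is the projection onto $\Omega$. The scheme (1.2) becomes
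$$u^{k+1}+\lambda_kF(u^{k+1})=u^k+\lambda_kF(u^k)-\gamma e(u^k,\lambda_k),$$
which underlies the self-adaptive methods of [13].

Suppose that $\{\ln\bar\lambda_k\}$ has finite variation and $\sum_k\epsilon_k^2<\infty$. Let $\lambda_k$ be chosen by any rule in the interval $[\bar\lambda_k\exp(-\epsilon_k),\bar\lambda_k\exp(\epsilon_k)]$. Theorem 3.1 with $M_k=\bar\lambda_kI$ gives
$$\|e(u^k,\lambda_k)\|^2\le\frac{C_k\lambda_k/\lambda_0}{\gamma(2-\gamma)(k+1)}\,\|(u^0-u^*)+\lambda_0(F(u^0)-F(u^*))\|^2,$$
where $C_k\lambda_k/\lambda_0$ is bounded. By Corollary 3.1, $u^k$ converges to a solution of (5.1).

With $A=N_\Omega+F$ and $B=0$, the scheme (2.1) is the relaxed variable-metric PPA
$$\tilde u^k=(I+\Lambda_kA)^{-1}u^k,\qquad u^{k+1}=u^k-\gamma(u^k-\tilde u^k).\tag{5.2}$$
Here Theorem 3.1 reads
$$\|u^k-\tilde u^k\|_{\Lambda_k^{-1}}^2\le\frac{C_k}{\gamma(2-\gamma)(k+1)}\|u^0-u^*\|_{\Lambda_0^{-1}}^2.$$
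In particular, (5.2) converges with the rate $O(1/k)$ whenever the positive definite matrices $\Lambda_k$ satisfy $\sum_k\|\Lambda_k-\Lambda\|^2<\infty$ for some positive definite $\Lambda$. No ordering between consecutive matrices is needed.

## References

[1] H. Abbaszadehpeivasti and M. Zamani, On the convergence rate of the Douglas-Rachford splitting algorithm, arXiv:2509.06676 (2025).

[2] F. Atenas, H. H. Bauschke, M. N. Dao and M. K. Tam, Relocated fixed-point iterations with applications to variable stepsize resolvent splitting, preprint (2025).

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[4] H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[5] P. L. Combettes and B. C. Vũ, Variable metric quasi-Fejér monotonicity, Nonlinear Anal. 78 (2013).

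[6] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834 (2014).

[7] J. Douglas and H. H. Rachford, On the numerical solution of heat conduction problems in two and three space variables, Trans. Amer. Math. Soc. 82 (1956).

[8] J. Eckstein and D. P. Bertsekas, On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992).

[9] E. M. Gafni and D. P. Bertsekas, Two-metric projection methods for constrained optimization, SIAM J. Control Optim. 22 (1984).

[10] A. Genel and J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975).

[11] G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020).

[12] B. S. He, Inexact implicit methods for monotone general variational inequalities, Math. Program. 86 (1999).

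[13] B. S. He, L.-Z. Liao and S. L. Wang, Self-adaptive operator splitting methods for monotone variational inequalities, Numer. Math. 94 (2003).

[14] B. S. He, H. Yang and S. L. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, J. Optim. Theory Appl. 106 (2000).

[15] B. S. He and X. M. Yuan, On the convergence rate of Douglas-Rachford operator splitting method, Math. Program. 153 (2015).

[16] J. Liang, J. Fadili and G. Peyré, Local convergence properties of Douglas-Rachford and alternating direction method of multipliers, J. Optim. Theory Appl. 172 (2017).

[17] F. Lieder, *Projection Based Methods for Conic Linear Programming: Optimal First Order Complexities and Norm Constrained Quasi Newton Methods*, PhD thesis, Düsseldorf (2018).

[18] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979).

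[19] D. A. Lorenz and Q. Tran-Dinh, Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence, Comput. Optim. Appl. 74 (2019).

[20] J. E. Spingarn, Partial inverse of a monotone operator, Appl. Math. Optim. 10 (1983).

[21] B. F. Svaiter, On weak convergence of the Douglas-Rachford method, SIAM J. Control Optim. 49 (2011).
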